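# Cubic Nuisance Error for the Minimum Resource Threshold Policy Under Harmless Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum resource threshold policy (MRTP) of Park, Chen, Yu and Kang is the smallest treated fraction of a block that meets an outcome target under partial interference. The excess risk bound for its doubly robust estimator contains the product $r_er_\mu$ of the propensity score and outcome regression errors. We determine how far this term can be reduced when treatment is harmless, meaning that treating one more unit never lowers the expected mean outcome of the block. Given black-box estimates of the joint propensity score and the outcome regression with $L_3$ errors $r_e$ and $r_\mu$, we construct an estimator whose nuisance term is $r_e^2r_\mu$. It needs no margin or curvature condition and no knowledge of the errors. We prove a matching minimax lower bound. When the relative propensity error is uniformly below a fixed constant, we also find the sharp nuisance term for other norms and its dependence on the block size $n$. The term is multiplied by $1$, $1/\log n$ or $1/\sqrt n$, according to whether the block response has no symmetry, transitive symmetry or full symmetry. Two examples show that the doubly robust loss does not attain the cubic order, and that no estimator does if treatment is only harmless on average over units.

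## 1 Introduction

A basic question in learning policies from observational data is how accurately the nuisance functions must be estimated. We study it for the minimum resource threshold policy (MRTP) of Park et al. (2024). Consider a block of interacting units with characteristics $x$, and let $\mathcal Y(\alpha,x)$ be its expected mean outcome when each unit is treated independently with probability $\alpha$. For a target $\mathcal T$, the MRTP is

$$
\theta^*(x)=\inf\{\alpha\in[0,1]:\mathcal Y(\alpha,x)\ge \mathcal T\}. \tag{1}
$$

In their application, blocks are census blocks in Senegal and the treatment is a water, sanitation, and hygiene (WASH) facility. There, $\theta^*(x)$ is the coverage needed to reach a target rate of diarrhea-free households.

Park et al. estimate $\theta^*$ from $N$ blocks by minimizing a doubly robust loss. When $\theta^*$ has smoothness $\beta$ in dimension $d$, they obtain the excess risk rate

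$$
N^{-\beta/(2\beta+d)}+r_er_\mu , \tag{2}
$$

where $r_e$ and $r_\mu$ are the errors of the estimated propensity score and outcome regression. There are good reasons to expect the product to be optimal. It is optimal for the average treatment effect when only the accuracy of the nuisance estimates is known (Jin and Syrgkanis, 2025). The general theory of orthogonal learning improves on a second-order remainder through strong convexity (Foster and Syrgkanis, 2023), whereas the curve $\mathcal Y(\cdot,x)$ may be arbitrarily flat.

Our goal is to show that the product is not optimal for harmless treatments, the setting that motivated the MRTP, and to find what replaces it. The reason is particular to (1). If treatment is harmless and the curve is nearly flat where it crosses the target, then the expected outcomes at the relevant treatment assignments are all close to the target. Weighting these assignments wrongly then does little damage, so weak curvature and large confounding bias cannot occur together.

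We turn this observation into an estimator (Theorem 3.1) and a matching lower bound (Theorem 3.2). The table gives the resulting minimax nuisance term up to constants (Theorem 3.3). It assumes harmless treatment, a policy class containing $\theta^*$ and the constants, and an estimated joint propensity score whose relative error is at most $1/40$.

| Symmetry of the block response | $L_3$ or stronger norms | $L_2$ norms |
|---|---|---|
| None | $r_e^2r_\mu$ | $r_e\min(r_e,r_\mu)$ |
| Transitive | $r_e^2r_\mu/\log n$ | $r_e\min(r_e,r_\mu)/\log n$ |
| Exchangeable | $r_e^2r_\mu/\sqrt n$ | $r_e\min(r_e,r_\mu)/\sqrt n$ |

Here $n$ is the block size. The upper bound $r_e^2r_\mu$ does not need the restriction to $1/40$. For bounded blocks and parametric policy classes, $L_3$ nuisance rates of $N^{-1/6}$ therefore suffice for excess risk $O(N^{-1/2})$, while the product requires $N^{-1/4}$. Our optimality claims concern the nuisance term and not the sampling term.

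Our work builds on Park et al. (2024) and, through it, on the dose intervals of Chen et al. (2022). Dal Torrione et al. (2026) study a related problem with a population-level target and a known propensity score. We use the structure-agnostic framework of Balakrishnan et al. (2023). For scalar effects, the product has been improved by using smoothness (Robins et al., 2008; Bonvini et al., 2024), non-Gaussian treatment noise (Jin et al., 2025), or access to the hypothesis class of the learner (Gu et al., 2026; Gu, 2026). We use none of these. The factors in the table come from the theory of sharp thresholds for monotone events (Margulis, 1974; Russo, 1981; Bourgain et al., 1992; Friedgut and Kalai, 1996). We are not aware of an earlier cubic bound for threshold policies, or of an earlier link between threshold width and nuisance error.

Section 2 gives the setup. Section 3 presents the estimator and the upper and lower bounds, and Section 4 gives the two examples. All proofs are in the Supplementary Material.

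## 2 Setup

### 2.1 Review: Notation, the MRTP, and Excess Risk

We observe independent and identically distributed blocks $O_i=(Y_i,A_i,X_i)$, $i=1,\dots,N$. Each has outcomes $Y_i\in[0,1]^n$ with mean $\overline Y_i$, treatments $A_i\in\{0,1\}^n$, and covariates $X_i\sim P_X$. We drop $i$ for a generic block. Norms $\|\cdot\|_p$ are taken in $L_p(P_X)$.

For $a\in\{0,1\}^n$, let $|a|=\sum_ja_j$ and $\pi(a;\alpha)=\alpha^{|a|}(1-\alpha)^{n-|a|}$. Write $\mathrm E_\alpha f=\sum_a\pi(a;\alpha)f(a)$. Fix $\mathcal T\in(0,1)$ and let $\mathcal T_0=\min(\mathcal T,1-\mathcal T)$. The joint propensity score and the centered block response are

$$
e(a\mid x)=\Pr(A=a\mid X=x),\qquad m(a,x)=\mathrm E(\overline Y\mid A=a,X=x)-\mathcal T .
$$

Let $g(\alpha,x)=\mathrm E_\alpha m(\cdot,x)$, with derivative $g'$ in $\alpha$. Under (A1)–(A3) below, $g=\mathcal Y-\mathcal T$. We set $\theta^*(x)=1$ if the set in (1) is empty.

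A policy is a measurable function $\theta$ of $x$ with values in $[0,1]$. The excess risk of Park et al. for the overall outcome can be written as

$$
\mathcal E(\theta)=\mathrm E\int_{\theta^*(X)}^{\theta(X)}g(\alpha,X)\,d\alpha .
$$

When $g$ is non-decreasing in $\alpha$, this is the expected area between the curve and the target from $\theta^*(X)$ to $\theta(X)$.

### 2.2 Assumptions

Let $Y^{(a)}$ be the vector of potential outcomes. The identification assumptions are standard.

- **(A1)** *Consistency*: $Y=Y^{(A)}$.
- **(A2)** *Unconfoundedness*: $Y^{(a)}$ is independent of $A$ given $X$, for each $a$.
- **(A3)** *Overlap*: $e(a\mid x)$ is bounded away from zero.

Park et al. add the next two assumptions, in which we index the regression by the unit.

- **(A4)** *Stratified interference*: $\mathrm E(Y_j\mid A,X)=\mu_j(A_j,|A|-A_j,X)$.
- **(A5)** *Monotonicity on average*: $\overline\mu=n^{-1}\sum_j\mu_j$ is non-decreasing in its first two arguments.

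We replace these with a form of monotone treatment response (Manski, 1997).

- **(A6)** *Harmless treatment*: $m(a,x)$ is non-decreasing in each coordinate of $a$.

Assumption (A6) needs no exposure mapping. It holds under (A4) if every $\mu_j$ is non-decreasing. This is the sufficient condition for (A5) given by Park et al., and their simulation model satisfies it. However, (A4) and (A5) do not imply (A6), and Section 4.2 shows that the difference matters.

We distinguish three levels of symmetry.

- **(S0)** *None*: no further restriction.
- **(S1)** *Transitive*: $n\ge4$, and for each $x$ the function $m(\cdot,x)$ is invariant under some group of permutations that acts transitively on the units.
- **(S2)** *Exchangeable*: $m(a,x)$ depends on $a$ only through $|a|$.

In the WASH example, (S1) describes similar households arranged around a ring, and (S2) describes a well-mixed block. The group in (S1) need not be known. Let $\omega_n$ equal $1$, $1/\log n$ and $1/\sqrt n$ in the three cases.

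### 2.3 The Threshold Window

The following inequality says that the slope of the curve controls the variation of the response across assignments.

**Lemma 2.1 (Window Inequality).** *Under (A6),*

$$
\mathrm E_\alpha\big|m(\cdot,x)-g(\alpha,x)\big|\le w\,g'(\alpha,x)\quad\text{for all }\alpha\text{ and }x \tag{3}
$$

*holds with $w=1/2$. It holds with $w=\min(1/2,C_0/\log n)$ under (S1), where $C_0$ is universal, and with $w=\min(1/2,4/\sqrt n)$ under (S2).*

This is a consequence of classical inequalities for monotone events. It places no positive lower bound on $g'$, since both sides of (3) scale with $m$.

## 3 Estimation

### 3.1 The Nuisance Estimates

Let $\widehat e(\cdot\mid x)$ be a probability mass function on $\{0,1\}^n$, and let $\widehat m$ take values in $[-\mathcal T,1-\mathcal T]$. Both are fitted on an independent sample and treated as fixed. We do not require $\widehat m$ to be monotone. Their errors are

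$$
\delta(x)=\max_a\Big|\frac{e(a\mid x)}{\widehat e(a\mid x)}-1\Big|,\qquad \eta(x)=\max_a|m(a,x)-\widehat m(a,x)| .
$$

Let $w\in(0,1/2]$ be a number for which (3) holds. We assume the following.

- **(E1)** *Overlap of $\widehat e$*: $\pi(a;\alpha)\le\Gamma\,\widehat e(a\mid x)$ for all $a$, $\alpha$ and $x$.
- **(E2)** *Choice of window*: either $w=1/2$, or $\delta(X)\le1/40$ almost surely.

The constant $\Gamma$ need not be exponential in $n$. For example, $\Gamma=n+1$ if $\widehat e$ draws the number of treated units uniformly and then selects them at random. For bounded $n$, under (A3) and (E1), $\|\delta\|_p$ and $\|\eta\|_p$ are equivalent to the usual $L_p$ errors of $\widehat e$ and $\widehat m$.

### 3.2 A Direct Approach Via Pairwise Comparisons

A rough calculation motivates the estimator. Suppose that $n$ is fixed and that the curve crosses the target with slope $s$. By (3), $m$ has size at most of order $s$. Weighting $\overline Y-\mathcal T$ by $1/\widehat e$ therefore distorts the curve by $r_es$, while the doubly robust score distorts it by $r_er_\mu$. The better of the two gives excess risk

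$$
\{r_e\min(s,r_\mu)\}^2/s\le r_e^2r_\mu .
$$

The difficulty is that $s$ and the errors are unknown and vary with $x$. We therefore choose the amount of regression adjustment separately for each pair of policies.

Fix an exponent $\gamma>0$. For $t,t'\in[0,1]$, let $I$ be the interval between them. For $\alpha\in I$, put

$$
\Delta(\alpha)=\min(|\alpha-t|,|\alpha-t'|),\qquad u(\alpha)=\min\{1,\Delta(\alpha)/w\}.
$$

For $\ell\in[0,\infty]$, soft-threshold the fitted response:

$$
\widehat m_\ell(a,x,\alpha)=\operatorname{sign}\{\widehat m(a,x)\}\,\big[|\widehat m(a,x)|-\{\Delta(\alpha)/\ell\}^\gamma\big]_+ ,
$$

with $\widehat m_0=0$ and $\widehat m_\infty=\widehat m$. In words, the fitted outcome is shrunk toward the target, most strongly at coverage levels far from both policies. Define

$$
\psi_\ell(t,t',O)=\int_{t'}^{t}\Big[\mathrm E_\alpha\widehat m_\ell(\cdot,X,\alpha)+\frac{\pi(A;\alpha)}{\widehat e(A\mid X)}\big\{\overline Y-\mathcal T-\widehat m_\ell(A,X,\alpha)\big\}\Big]d\alpha ,
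$$

$$
v_\ell(t,t',O)=\int_I u(\alpha)\,\mathrm E_\alpha|\widehat m_\ell(\cdot,X,\alpha)|\,d\alpha .
$$

For policies $\theta$ and $\theta'$, let $\widehat D_\ell$ and $\widehat V_\ell$ be the sample means of $\psi_\ell$ and $v_\ell$ at $(\theta(X_i),\theta'(X_i),O_i)$. Let $D_\ell$ and $V_\ell$ be their expectations. Thus $\widehat D_\ell$ estimates $\mathcal E(\theta)-\mathcal E(\theta')$, and $\widehat V_\ell$ measures how much adjustment it uses. We allow as much adjustment as the estimated difference supports:

$$
\widehat\ell=\max\{\ell\in[0,\infty]:\widehat V_\ell\le10|\widehat D_\ell|\},\qquad \widehat D(\theta,\theta')=\widehat D_{\widehat\ell}. \tag{4}
$$

The maximum exists because $\widehat V_0=0$ and both statistics are continuous in $\ell$.

Let $\Theta$ be a class of policies. For measurability, assume that each member is a pointwise limit of a sequence from a fixed countable subclass, over which all optimizations are performed. The estimator $\widehat\theta$ minimizes

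$$
\sup_{\theta'\in\Theta}\widehat D(\theta,\theta') \tag{5}
$$

over $\theta\in\Theta$, to within $1/N$.

Estimation through pairwise comparisons goes back to Le Cam (1973) and Birgé (2006). The rule (4) is in the spirit of Lepski (1990), and soft thresholding is familiar from Donoho and Johnstone (1994).

Let $Z_N$ be the supremum of $\max(|\widehat D_\ell-D_\ell|,|\widehat V_\ell-V_\ell|)$ over all $\theta,\theta'\in\Theta$ and all $\ell$. Put

$$
\rho=w\,\|\delta\|_{2+\gamma}^2\,\|\eta\|_{1+2/\gamma}.
$$

**Lemma 3.1 (Accuracy of the Comparisons).** *Under (3), (E1) and (E2), all $\theta,\theta'\in\Theta$ satisfy*

$$
\big|\widehat D(\theta,\theta')-\{\mathcal E(\theta)-\mathcal E(\theta')\}\big|\le\tfrac12\{\mathcal E(\theta)+\mathcal E(\theta')\}+520\rho+3Z_N .
$$

The comparisons may have a constant relative error. This is enough to find a good policy, and it is what allows the additive error to be cubic.

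### 3.3 Theoretical Properties

Let $\mathfrak R_N(\Theta)=\mathrm E\sup_{\theta\in\Theta}N^{-1}\sum_i\varepsilon_i\theta(X_i)$, where the $\varepsilon_i$ are independent random signs.

**Theorem 3.1 (Upper Bound).** *Suppose that (A1)–(A3), (A6), (E1) and (E2) hold, with $w$ satisfying (3). Then*

$$
\mathrm E\,\mathcal E(\widehat\theta)\le6\inf_{\theta\in\Theta}\mathcal E(\theta)+C\,w\,\|\delta\|_{2+\gamma}^2\|\eta\|_{1+2/\gamma}+C\,\Gamma\{\mathfrak R_N(\Theta)+N^{-1/2}\}.
$$

*The constant $C$ is universal. In particular, it does not depend on $n$ or $\gamma$.*

Taking $\gamma=1$ gives $\|\delta\|_3^2\|\eta\|_3$. Taking $\gamma=2$ gives $\|\delta\|_4^2\|\eta\|_2\le\|\delta\|_\infty\|\delta\|_2\|\eta\|_2$, which for bounded $\delta$ is never of larger order than the product. The proof also allows varying block sizes if the size is a component of $X$. Section A.1 recovers the first term of (2) from the theorem.

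We next give the lower bound. Let $U\subset\{0,1\}^n$ be an increasing set that is neither empty nor the whole cube. The function $F(\alpha)=\mathrm E_\alpha 1_U$ increases strictly from $0$ to $1$. Its *threshold width* is

$$
\tau(U)=F^{-1}(2/3)-F^{-1}(1/3).
$$

**Theorem 3.2 (Lower Bound).** *Let $P_X$ be non-atomic and let $\widehat e$ satisfy (E1). Fix $U$ as above, $b\in(0,1]$, $\epsilon_e\in(0,1/2]$ and $0<\epsilon_\mu\le s\le\mathcal T_0/2$. There is a fitted response $\widehat m$ with $s/2\le\sup|\widehat m|\le s$ and the following property. For every $N$ and every estimator $\widetilde\theta$, some distribution with covariate law $P_X$ satisfies (A1)–(A3) and*

1. *$m(a,x)=\sigma(x)\{1_U(a)-y\}$ for some function $\sigma>0$ and some $y\in(0,1)$, so that (A6) holds and $\theta^*$ is constant;*
2. *$\|\delta\|_p\le b^{1/p}\epsilon_e$ and $\|\eta\|_p\le b^{1/p}\epsilon_\mu$ for all $p\in[1,\infty]$;*
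3. *$\mathrm E\,\mathcal E(\widetilde\theta)\ge c\,b\,\tau(U)\,\epsilon_e^2\epsilon_\mu^2/s$, where $c>0$ is universal.*

When the fitted effect size $s$ is of order one, this is the fourth-order term familiar from strongly convex problems. It is largest, and cubic, when $s=\epsilon_\mu$.

To combine the two theorems, fix a non-atomic $P_X$, an estimate $\widehat e$ satisfying (E1), a class $\Theta$ containing the constants, and one of (S0)–(S2). Let $p\in[2,\infty]$, $q\in[1,\infty]$ and $r_e,r_\mu\in(0,1]$. Let $\mathcal P(\widehat m)$ consist of the distributions with covariate law $P_X$ that satisfy (A1)–(A3), (A6), the chosen symmetry, and

$$
\theta^*\in\Theta,\qquad\|\delta\|_p\le r_e,\qquad\|\eta\|_q\le r_\mu,\qquad\|\delta\|_\infty\le1/40 .
$$

The minimax excess risk, in the worst case over the fitted response, is

$$
\mathfrak M_N=\sup_{\widehat m}\ \inf_{\widetilde\theta}\ \sup_{P\in\mathcal P(\widehat m)}\mathrm E_P\,\mathcal E(\widetilde\theta).
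$$

The infimum is over all estimators, including those with values outside $\Theta$. Define

$$
\Phi=\begin{cases}r_e^2r_\mu&\text{if }2/p+1/q\le1,\\[2pt] r_e^2r_\mu\,\{\max(r_e^p,r_\mu^q)\}^{1-2/p-1/q}&\text{otherwise.}\end{cases}
$$

**Theorem 3.3 (Minimax Nuisance Term).** *In this setting, for every $N$,*

$$
c\,\mathcal T_0\,\omega_n\Phi\ \le\ \mathfrak M_N\ \le\ C\,\omega_n\Phi+C\,\Gamma\{\mathfrak R_N(\Theta)+N^{-1/2}\},
$$

*where $c$ and $C$ are universal positive constants.*

The cases $p=q\ge3$ and $p=q=2$ give the table in Section 1. The theorem also shows that the cubic order holds uniformly in $(r_e,r_\mu)$ exactly when $2/p+1/q\le1$.

The best of the three rates holds under the original assumptions of Park et al. if covariates influence how many units are treated but not which ones.

**Corollary 3.1.** *Let $n\ge2$, and let $\widehat e(a\mid x)$ depend on $a$ only through $|a|$. In the definition of $\mathcal P(\widehat m)$, replace (A6) and the symmetry condition by (A4), (A5) and the requirement that $e(a\mid x)$ depend on $a$ only through $|a|$. Then Theorem 3.3 holds with $\omega_n=n^{-1/2}$.*

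## 4 Two Examples

In this section, $X$ is a uniform block-level covariate, $0<r_e\le1/2$ and $0<r_\mu\le\mathcal T_0$.

### 4.1 The Doubly Robust Loss Does Not Attain the Cubic Order

**Proposition 4.1.** *For every $n\ge2$, there are nuisance estimates and a distribution satisfying (A1)–(A6) and (S2), with $\|\delta\|_\infty\le r_e$, $\|\eta\|_\infty\le r_\mu$ and $\theta^*\equiv1/2$, for which the following holds. The expected doubly robust loss of Park et al., computed with these estimates, is uniquely minimized by $\theta\equiv1$. This policy has excess risk at least $r_er_\mu/8$.*

In this example, the doubly robust loss recommends treating every household when half would meet the target. For $r_e\le1/40$, its excess risk exceeds the minimax nuisance term by a factor of order at least $\sqrt n/r_e$.

### 4.2 Monotonicity on Average Is Not Enough

**Proposition 4.2.** *Let $n=2$. There are nuisance estimates such that, for every $N$, every estimator has expected excess risk at least $r_er_\mu/160$ under some distribution that satisfies (A1)–(A5), has constant $\theta^*$, and has $\|\delta\|_\infty\le r_e$ and $\|\eta\|_\infty\le r_\mu$.*

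Thus the product cannot be improved under (A1)–(A5) alone. A further condition, such as (A6) or the one in Corollary 3.1, is needed.

## 5 Discussion

For harmless treatments, the two nuisance functions play unequal roles in learning the MRTP. In $L_3$ or stronger norms, the propensity error is squared and the outcome error is not. The constant in front is a threshold width, so large symmetric blocks are less sensitive to errors in the adjustment for confounding.

There are several limitations. We need an estimate of the joint propensity score. The product-form estimator of Park et al. supplies one, but their ordinal model does not. The errors $\delta$ and $\eta$ are maxima over assignments and $\Gamma$ grows with $n$, so our results do not say that large blocks need fewer data. The lower bounds use perfectly correlated outcomes within a block, which the model allows, and they may change if that dependence is restricted. Finally, the constants are not optimized, and we do not give an efficient algorithm for (5). Section A.2 shows that ordinary risk minimization suffices when a uniform bound on the outcome error is known.

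# Supplementary Material

## A Additional Details

### A.1 Smooth Policies

Suppose that $n$ is bounded and that $X\in\mathbb R^d$ has a bounded density. Suppose also that $\theta^*$ is integrable and lies in the Besov space $B^\beta_{1,\infty}(\mathbb R^d)$. The approximation step in Section B.3 of Park et al., based on Eberts and Steinwart (2013), gives a function $f$ in the Gaussian kernel space of bandwidth $h$ with norm $O(h^{-d/2})$ and $\|f-\theta^*\|_1=O(h^\beta)$.

Let $\Theta$ be the ball of that radius, with its members clipped to $[0,1]$. Since $|g|\le1$, we have $\inf_\Theta\mathcal E=O(h^\beta)$. Also, $\mathfrak R_N(\Theta)=O\{(Nh^d)^{-1/2}\}$. With $h=N^{-1/(2\beta+d)}$, $w=1/2$ and $\gamma=1$, Theorem 3.1 gives

$$
\mathrm E\,\mathcal E(\widehat\theta)=O\big(N^{-\beta/(2\beta+d)}+\|\delta\|_3^2\|\eta\|_3\big).
$$

### A.2 A Known Uniform Bound on the Outcome Error

Suppose that $\eta\le r$ for a known $r$, and let $\widetilde m=\operatorname{sign}(\widehat m)(|\widehat m|-r)_+$. Then $\widetilde m$ lies between $0$ and $m$, so $|m-\widetilde m|\le\min(|m|,2r)$. Use the loss $\psi_\infty(t,0,O)$ with $\widetilde m$ in place of $\widehat m$.

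The proof of (7) below now bounds the bias of a difference of two empirical risks by $H/20+160wr\|\delta\|_2^2$. Together with Lemma B.2, this shows that the empirical risk minimizer satisfies Theorem 3.1 with nuisance term $Cwr\|\delta\|_2^2$.

## B Proofs of Lemmas and Theorems

### B.1 Useful Lemmas

For a pair $\theta,\theta'$, let $I$ be the interval between $\theta(X)$ and $\theta'(X)$, and put

$$
D=\mathcal E(\theta)-\mathcal E(\theta')=\mathrm E\int_{\theta'(X)}^{\theta(X)}g\,d\alpha,\qquad H=\mathrm E\int_I|g|\,d\alpha .
$$

Inequality (3) implies $g'\ge0$. Hence $|D|\le H\le\mathcal E(\theta)+\mathcal E(\theta')$.

**Lemma B.1.** *Assume (3), (E1) and (E2). Let $R_e\ge\|\delta\|_{2+\gamma}$ and $R_\mu\ge\|\eta\|_{1+2/\gamma}$ be positive. Put $\overline\rho=wR_e^2R_\mu$ and $\ell^*=40wR_eR_\mu^{-1/\gamma}$. Then*

$$
V_{\ell^*}\le2H+1600\overline\rho , \tag{6}
$$

$$
|D_\ell-D|\le(2H+V_\ell)/40+160\overline\rho\quad\text{for all }\ell\ge\ell^* . \tag{7}
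$$

*Proof.* Fix $x$. By (3), $u\,\mathrm E_\alpha|m|\le|g|+\Delta g'$. The function $\Delta$ vanishes at both ends of $I$ and has $|\Delta'|=1$ almost everywhere. Integration by parts therefore gives

$$
\int_Iu\,\mathrm E_\alpha|m|\,d\alpha\le\int_I|g|\,d\alpha-\int_I\Delta'g\,d\alpha\le2\int_I|g|\,d\alpha . \tag{8}
$$

Soft thresholding gives

$$
|\widehat m_\ell|\le|m|+\eta\,1\{\Delta\le\ell\eta^{1/\gamma}\},\qquad|m-\widehat m_\ell|\le\eta+(\Delta/\ell)^\gamma . \tag{9}
$$

Since $u\le\Delta/w$, we have $\int_Iu\,1\{\Delta\le z\}\,d\alpha\le z^2/w$ for $z\ge0$. Combining this with (8) and the first part of (9) yields

$$
V_\ell\le2H+\ell^2\,\mathrm E(\eta^{1+2/\gamma})/w .
$$

At $\ell=\ell^*$, this gives (6).

For (7), the conditional mean of the integrand of $\psi_\ell$ given $X$ is

$$
g+\mathrm E_\alpha\{(e/\widehat e-1)(m-\widehat m_\ell)\}.
$$

Thus $|D_\ell-D|\le\mathrm E\int_I\delta\,\mathrm E_\alpha|m-\widehat m_\ell|\,d\alpha$. Split $I$ into two parts.

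Where $u\ge40\delta$, the integrand is at most $u\,(\mathrm E_\alpha|m|+\mathrm E_\alpha|\widehat m_\ell|)/40$. By (8), this part contributes at most $(2H+V_\ell)/40$.

Where $u<40\delta$, we have $u=\Delta/w$. Indeed, if $w=1/2$ this holds because $\Delta\le1/2$, and otherwise (E2) gives $u<1$. Hence $\Delta<40w\delta$, and this part of $I$ has length at most $80w\delta$. For $\ell\ge\ell^*$, the second part of (9) bounds $|m-\widehat m_\ell|$ there by $\eta+R_\mu(\delta/R_e)^\gamma$. The contribution is at most

$$
80w\big\{\mathrm E(\delta^2\eta)+R_\mu R_e^{-\gamma}\,\mathrm E(\delta^{2+\gamma})\big\}\le160\overline\rho ,
$$

by Hölder's inequality with exponents $(2+\gamma)/2$ and $(2+\gamma)/\gamma$. ∎

**Lemma B.2.** *Under (E1), $\psi_\ell$ and $v_\ell$ are continuous in $\ell\in[0,\infty]$, and $\mathrm EZ_N\le C\Gamma\{\mathfrak R_N(\Theta)+N^{-1/2}\}$ for a universal $C$.*

*Proof.* Fix $O$ and $t\ge t'$. Each of $\psi_\ell$ and $v_\ell$ is a finite sum of terms

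$$
\int_{t'}^tf(\alpha)\,k\{\Delta(\alpha)\}\,d\alpha . \tag{10}
$$

By (E1) and $\sum_a\widehat e(a\mid X)=1$, the values $\sup|f|$ sum to at most $3\Gamma$. The function $k(y)$ is one of $1$, $k_\ell(y)$ and $\min(1,y/w)k_\ell(y)$, where $k_\ell(y)=\{z-(y/\ell)^\gamma\}_+$ for some $z\in[0,1]$. In each case, $k$ is a product of at most two monotone functions with values in $[0,1]$.

Any such monotone factor $k_0$ satisfies $\int_0^\infty|k_0(y+h)-k_0(y)|\,dy\le h$. Extend $I$ by $h$ at one end. This increases $\Delta$ by at most $h$ on the old interval, where $\Delta$ takes each value at most twice. The integral over the old interval thus changes by at most $4h\sup|f|$, and the new piece adds at most $h\sup|f|$. So (10) is $5\sup|f|$-Lipschitz in each of $t$ and $t'$.

Next, $k_\ell$ increases with $\ell$, and $\int_0^\infty k_\ell=\ell\int_0^\infty k_1$ with $\int_0^\infty k_1\le1$. Hence $\int_0^1|k_\ell-k_{\ell'}|\le|\ell-\ell'|$. For $\ell,\ell'\ge1$, the same integral is also at most $|\ell^{-\gamma}-\ell'^{-\gamma}|$. Define $\varphi(\ell)=\ell$ for $\ell\le1$ and $\varphi(\ell)=2-\ell^{-\gamma}$ for $\ell\ge1$. Then (10) is $2\sup|f|$-Lipschitz in $\varphi(\ell)\in[0,2]$, which proves continuity.

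The functions $\psi_\ell$ and $v_\ell$ are respectively antisymmetric and symmetric in $(t,t')$, and both vanish when $t=t'$. They are therefore $C\Gamma$-Lipschitz in $(t,t',\varphi(\ell))$ on $[0,1]^2\times[0,2]$.

We use the vector contraction inequality of Maurer (2016, Corollary 4). For $L$-Lipschitz functions $h_i$ on Euclidean space and a class of vector-valued functions $\mathbf f$, it states that

$$
\mathrm E\sup_{\mathbf f}\sum_i\varepsilon_ih_i\{\mathbf f(x_i)\}\le\sqrt2L\,\mathrm E\sup_{\mathbf f}\sum_{i,k}\varepsilon_{ik}\mathbf f_k(x_i),
$$

where all the signs are independent. Symmetrize, and apply this to $\pm\psi_\ell$ and $\pm v_\ell$ with $\mathbf f=(\theta,\theta',\varphi(\ell))$. The four one-sided suprema are non-negative, because $\theta=\theta'$ is allowed, so their sum bounds $Z_N$. The three coordinates contribute $\mathfrak R_N(\Theta)$, $\mathfrak R_N(\Theta)$ and at most $2N^{-1/2}$. ∎

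The next lemma is an elementary form of the random-sign mixtures used by Robins et al. (2009), Balakrishnan et al. (2023), and Jin and Syrgkanis (2025).

**Lemma B.3.** *Partition the covariate space into $L$ cells of probability $1/L$. Let $Q_+$ and $Q_-$ be conditional laws of $(Y,A)$ given $X$. For $\boldsymbol\xi\in\{+,-\}^L$, let $P_{\boldsymbol\xi}$ use $Q_{\xi_k}$ on cell $k$. Let $\overline P$ use $(Q_++Q_-)/2$ everywhere. Then*

$$
\mathrm{TV}\Big(2^{-L}\sum_{\boldsymbol\xi}P_{\boldsymbol\xi}^N,\ \overline P^N\Big)\le N^2/L .
$$

*Proof.* The covariates have the same law under both measures. Given covariates in $N$ distinct cells, the relevant signs are independent, so the conditional laws agree. Two covariates share a cell with probability at most $N^2/L$. ∎

We also use Le Cam's two-point inequality. If non-negative statistics satisfy $\Lambda_0+\Lambda_1\ge\lambda$, then for any two laws $Q_0$ and $Q_1$,

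$$
\mathrm E_{Q_0}\Lambda_0+\mathrm E_{Q_1}\Lambda_1\ge\lambda\{1-\mathrm{TV}(Q_0,Q_1)\}. \tag{11}
$$

In every construction below, a pair $(e,m)$ defines a distribution through $Y_j^{(a)}=1\{W\le\mathcal T+m(a,X)\}$ for all $j$, where $W$ is uniform and independent of $(A,X)$. Assumptions (A1) and (A2) then hold. The conditional law of $(Y,A)$ given $X$ is linear in $(e,em)$.

### B.2 Proof of Lemma 2.1

Fix $x$. Write $m=\min m+\int1_{U_z}\,dz$, where $U_z=\{a:m(a)>z\}$ and $z$ ranges over $(\min m,\max m)$. Each $U_z$ is increasing and inherits the symmetry of $m$. With $F_z(\alpha)=\mathrm E_\alpha1_{U_z}$,

$$
\mathrm E_\alpha|m-g|\le\int2F_z(1-F_z)\,dz,\qquad g'=\int F_z'\,dz .
$$

It suffices to prove $2F(1-F)\le wF'$ on $(0,1)$ for one such set $U$.

Let $\mathrm{Inf}_j$ be the $\pi(\cdot\,;\alpha)$-probability that changing $a_j$ changes $1_U(a)$. The Margulis–Russo formula states that $F'=\sum_j\mathrm{Inf}_j$. The Efron–Stein inequality gives $F(1-F)\le\alpha(1-\alpha)\sum_j\mathrm{Inf}_j\le F'/4$. This proves the claim with $w=1/2$.

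For (S1), we use the theorem of Bourgain et al. (1992), which extends Kahn et al. (1988). It gives a universal $c_0>0$ such that $\max_j\mathrm{Inf}_j\ge c_0F(1-F)(\log n)/n$ for every $U$ and $\alpha$. As in Friedgut and Kalai (1996), transitivity makes all the influences equal. Hence $F'\ge c_0F(1-F)\log n$.

For (S2), we have $U=\{|a|\ge k\}$, and $F$ is the distribution function of the Beta$(k,n-k+1)$ law. Its density is log-concave, so $F'/F$ is non-increasing and $F'/(1-F)$ is non-decreasing. Consequently, $F'(t)\le F'(\alpha)/F(\alpha)$ for $t\ge\alpha$, and $F'(t)\le F'(\alpha)/\{1-F(\alpha)\}$ for $t\le\alpha$. It follows that $F'/\{F(1-F)\}\ge\max F'$.

A density bounded by $K$ has variance at least $1/(12K^2)$, and this Beta law has variance at most $1/\{4(n+2)\}$. Thus $\max F'\ge\sqrt{(n+2)/3}$, and the claim holds with $w=4/\sqrt n$. ∎

### B.3 Proof of Lemma 3.1

Use the notation of Lemma B.1, and write $\widehat D=\widehat D(\theta,\theta')$.

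*Case 1: $\widehat\ell\ge\ell^*$.* By (4), $V_{\widehat\ell}\le10|\widehat D|+Z_N$. Then (7) gives

$$
|\widehat D-D|\le H/20+|\widehat D|/4+160\overline\rho+2Z_N .
$$

Substituting $|\widehat D|\le H+|\widehat D-D|$ and rearranging, we obtain $|\widehat D-D|\le0.4H+214\overline\rho+3Z_N$.

*Case 2: $\widehat\ell<\ell^*$.* Maximality in (4) gives $|\widehat D_{\ell^*}|<\widehat V_{\ell^*}/10$. Together with continuity, it also gives $|\widehat D|=\widehat V_{\widehat\ell}/10$. This is at most $\widehat V_{\ell^*}/10$, because $\widehat V_\ell$ is non-decreasing in $\ell$. By (7) and (6),

$$
\begin{aligned}
|\widehat D-D|&\le|\widehat D|+|\widehat D_{\ell^*}|+|\widehat D_{\ell^*}-D|\\
&\le(V_{\ell^*}+Z_N)/5+Z_N+(2H+V_{\ell^*})/40+160\overline\rho\\
&\le H/2+520\overline\rho+3Z_N .
\end{aligned}
$$

In both cases, use $H\le\mathcal E(\theta)+\mathcal E(\theta')$. The statistic $\widehat D$ does not depend on $R_e$ or $R_\mu$, so we may let $\overline\rho$ decrease to $\rho$. ∎

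### B.4 Proof of Theorem 3.1

Let $B=520\rho+3Z_N$, and take $\theta_0$ in the countable subclass of $\Theta$. Lemma 3.1 and (5) give

$$
\tfrac12\mathcal E(\widehat\theta)-\tfrac32\mathcal E(\theta_0)-B\le\widehat D(\widehat\theta,\theta_0)\le\sup_{\theta'}\widehat D(\theta_0,\theta')+\frac1N\le\tfrac32\mathcal E(\theta_0)+B+\frac1N .
$$

Thus $\mathcal E(\widehat\theta)\le6\mathcal E(\theta_0)+4B+2/N$. By dominated convergence, the infimum over $\theta_0$ equals the infimum over $\Theta$. Take expectations and apply Lemma B.2, noting that $\Gamma\ge1$. ∎

### B.5 Proof of Theorem 3.2

The idea is to mix two types of blocks that share an MRTP but differ in effect size. If their propensity scores also differ, the mixture looks exactly like a single type with another MRTP.

*Step 1: Two separated policies.* Put

$$
\kappa=\frac{\epsilon_\mu}{2s}\le\frac12,\qquad K=\Big\lceil\frac{10}{\kappa\epsilon_e}\Big\rceil,\qquad z=\frac1{3K}.
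$$

Then $40\le K\le11/(\kappa\epsilon_e)$. Divide $[1/3,2/3]$ into $K$ intervals of length $z$. For one of them, say $[y,y+z]$, the preimage $I_0$ under $F$ has length at least $\tau(U)/K$. Let $y_0=y-z$ and $y_1=y+2z$. Both lie in $[1/4,3/4]$, and $y_1-y_0=1/K$.

For $k=0,1$, define

$$
J_k(t)=\int_{F^{-1}(y_k)}^t\{F(\alpha)-y_k\}\,d\alpha\ge0 .
$$

On $I_0$, both $F-y_0$ and $y_1-F$ are at least $z$. So $J_0(t)\ge z\,|I_0\cap[0,t]|$ and $J_1(t)\ge z\,|I_0\cap[t,1]|$. Therefore

$$
J_0(t)+J_1(t)\ge\tau(U)/(3K^2)\quad\text{for all }t\in[0,1]. \tag{12}
$$

*Step 2: The distributions.* Choose a set $\mathcal X_0$ of probability $b$, and let

$$
\widehat m(a,x)=s\{1_U(a)-y_0\}1_{\mathcal X_0}(x).
$$

Define

$$
h(a)=\frac{1_U(a)-y_0}{1_U(a)-y_1},\qquad\overline h(x)=\sum_a\widehat e(a\mid x)h(a),\qquad\phi(a,x)=\frac{h(a)-\overline h(x)}{\kappa\,\overline h(x)} .
$$

We have $|h-1|\le4/K\le0.4\kappa\epsilon_e\le0.1$. Hence $\overline h\in[0.9,1.1]$, $|h-\overline h|\le0.8\kappa\epsilon_e$ and $|\phi|\le\epsilon_e$. Also, $\sum_a\widehat e\,\phi=0$.

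On $\mathcal X_0$, the null distribution $P_0$ has $(e,m)=(\widehat e,\widehat m)$. The two alternative types $\xi=\pm1$ have

$$
e_\xi=\widehat e\,(1+\xi\phi),\qquad m_\xi=s\,\overline h\,(1+\kappa\xi)(1_U-y_1).
$$

Outside $\mathcal X_0$, all propensity scores equal $\widehat e$. There, the null response is $\iota(1_U-y_0)$ and both alternative responses are $\iota(1_U-y_1)$, where $\iota=\min\{b\epsilon_\mu/4,1/(4N)\}$. Form $P_{\boldsymbol\xi}$ from the two types as in Lemma B.3, with $L=4N^2$.

Every propensity score is a probability mass function and is at least $\widehat e/2$, so (A3) follows from (E1). Every response is bounded in absolute value by $2s\le\mathcal T_0$ and has the form in assertion 1. The MRTP is $F^{-1}(y_0)$ under $P_0$ and $F^{-1}(y_1)$ under every $P_{\boldsymbol\xi}$.

On $\mathcal X_0$, we have $\delta\le\epsilon_e$ and

$$
|m_\xi-\widehat m|=s\,|1_U-y_1|\,|\overline h-h+\kappa\xi\overline h|\le\tfrac34s\kappa(0.4+1.1)\le\tfrac34\epsilon_\mu .
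$$

Outside $\mathcal X_0$, we have $\delta=0$ and $\eta\le b\epsilon_\mu/4$. This proves assertion 2.

*Step 3: Indistinguishability.* On $\mathcal X_0$, we have $(e_++e_-)/2=\widehat e$ and

$$
\tfrac12(e_+m_++e_-m_-)=\widehat e\,s\,\overline h\,(1+\kappa\phi)(1_U-y_1)=\widehat e\,s\,h\,(1_U-y_1)=\widehat e\,\widehat m .
$$

Thus $\overline P$ and $P_0$ agree on $\mathcal X_0$, and $\mathrm{TV}(\overline P,P_0)\le\iota$. By Lemma B.3, the mixture of the $P_{\boldsymbol\xi}^N$ is within $N^2/L+N\iota\le1/2$ of $P_0^N$ in total variation.

*Step 4: The risk.* Let $\Lambda_k=\int_{\mathcal X_0}J_k\{\widetilde\theta(x)\}\,dP_X(x)$. The excess risk is at least $s\Lambda_0$ under $P_0$, and at least $0.45s\Lambda_1$ under every $P_{\boldsymbol\xi}$. By (11) and (12), one of these distributions has

$$
\mathrm E\,\mathcal E(\widetilde\theta)\ge\frac{0.45\,s\,b\,\tau(U)}{12K^2}\ge\frac{0.45}{12\cdot484}\cdot\frac{b\,\tau(U)\,\epsilon_e^2\epsilon_\mu^2}{s}.
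$$

This proves assertion 3. ∎

### B.6 Proof of Theorem 3.3

*Upper bound.* Lemma 2.1 provides $w\le C\omega_n$, and (E2) holds throughout $\mathcal P(\widehat m)$. Put $\lambda=2/(2+\gamma)\in(0,1)$. Since $\delta,\eta\le1$,

$$
\|\delta\|_{2+\gamma}^2\|\eta\|_{1+2/\gamma}\le r_e^{\min(2,\,p\lambda)}\,r_\mu^{\min\{1,\,q(1-\lambda)\}} .
$$

The constant in Theorem 3.1 does not depend on $\gamma$, so we may take the infimum over $\lambda$.

If $2/p+1/q\le1$, let $\lambda$ tend to a point of $[2/p,1-1/q]$ to obtain $r_e^2r_\mu$. Otherwise $p$ and $q$ are finite. Letting $\lambda$ tend to $2/p$ and to $1-1/q$ gives $r_e^2r_\mu^{q(1-2/p)}$ and $r_e^{p(1-1/q)}r_\mu$, respectively. The smaller of these is $\Phi$.

*Lower bound.* Let $b=1$ if $2/p+1/q\le1$, and let $b=\max(r_e^p,r_\mu^q)$ otherwise. Apply Theorem 3.2 with

$$
\epsilon_e=r_eb^{-1/p}/40\le1/40,\qquad\epsilon_\mu=s=\mathcal T_0r_\mu b^{-1/q}/2\le\mathcal T_0/2 .
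$$

If $U$ has the required symmetry, the resulting distribution lies in $\mathcal P(\widehat m)$. Hence $\mathfrak M_N\ge c\,\mathcal T_0\,\tau(U)\Phi$. It remains to find such a $U$ with $\tau(U)\ge c\,\omega_n$, and standard examples suffice.

For (S0), take $U=\{a_1=1\}$, which has $\tau(U)=1/3$.

For (S1), place the units on a cycle and let $k=\lceil\log_2(3n)\rceil\le n$. Let $U$ be the event that some $k$ consecutive units are all treated. It is invariant under rotations. A union bound gives $F(1/2)\le1/3$, so $F^{-1}(1/3)\ge1/2$. At any $a\in U$, at most $k$ coordinates can individually change $1_U$. The Margulis–Russo formula then gives $\alpha F'\le kF$. Therefore $F^{-1}(2/3)\ge2^{1/k}F^{-1}(1/3)$, and $\tau(U)\ge(\log2)/(2k)$.

For (S2), take $U=\{|a|>k\}$ with $k=\lfloor(n-1)/2\rfloor$. Since $\binom{n-1}{k}\le2^{n-1}/\sqrt n$,

$$
F'(\alpha)=n\binom{n-1}{k}\alpha^k(1-\alpha)^{n-1-k}\le\sqrt n\,2^{n-1}4^{-k}\le2\sqrt n .
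$$

Thus $\tau(U)\ge1/(6\sqrt n)$. ∎

### B.7 Proof of Corollary 3.1

Permute the coordinates of each $A_i$ independently and uniformly at random, keeping $\overline Y_i$ and $X_i$ fixed. Because $e$ depends only on $|a|$, the new data have the same propensity score. Their response at $|a|=k$ is the average $m_k$ of $m$ over assignments with $k$ treated units. The curve $g$, the MRTP and the excess risk are unchanged. Averaging $\widehat m$ in the same way does not increase $\eta$.

We suppress $x$ and omit terms whose coefficient is zero. By (A4),

$$
m_k+\mathcal T=\frac kn\overline\mu(1,k-1)+\frac{n-k}n\overline\mu(0,k).
$$

Consequently,

$$
\begin{aligned}
n(m_{k+1}-m_k)={}&k\{\overline\mu(1,k)-\overline\mu(1,k-1)\}+(n-k-1)\{\overline\mu(0,k+1)-\overline\mu(0,k)\}\\
&+\{\overline\mu(1,k)-\overline\mu(0,k)\},
\end{aligned}
$$

which is non-negative by (A5). The new data therefore satisfy (A6) and (S2). The proof of the upper bound uses only the observed law, so it applies to them.

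For the lower bound, use the set $U$ chosen for (S2). The functions $e_\xi$ in Section B.5 then depend on $a$ only through $|a|$. Each $\mu_j$ is a non-decreasing function of $|a|$, so (A4) and (A5) hold. ∎

### B.8 Proof of Proposition 4.1

Let $\chi(a)=\operatorname{sign}(2|a|-n)$, with $\operatorname{sign}(0)=0$, and set

$$
\widehat e(a)=\frac1{(n+1)\binom n{|a|}},\qquad e=\widehat e\,(1+r_e\chi),\qquad\widehat m=r_\mu\chi,\qquad m=\tfrac12r_er_\mu\chi .
$$

Use $\mathcal T+\widehat m$ as the fitted regression for every unit. By symmetry, $e$ sums to one and $\theta^*\equiv1/2$. The assumptions and the error bounds follow directly from these formulas.

The loss of Park et al. weights by the probability of $(A_j,|A|-A_j)$. The ratio of the true to the fitted probability of this pair is also $1+r_e\chi$. The derivative of their expected loss at $\alpha$ is therefore

$$
\mathrm E_\alpha\{m+r_e\chi(m-\widehat m)\}=\tfrac12r_er_\mu\,\mathrm E_\alpha\{\chi-(2-r_e)\chi^2\}<0 .
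$$

So its unique minimizer is $\theta\equiv1$.

For $\alpha\ge1/2$, we have $\mathrm E_\alpha\chi=\mathrm{TV}\{\pi(\cdot\,;\alpha),\pi(\cdot\,;1-\alpha)\}$. This is at least $2\alpha-1$, the distance between the laws of one coordinate. Hence

$$
\mathcal E(1)\ge\tfrac12r_er_\mu\int_{1/2}^1(2\alpha-1)\,d\alpha=r_er_\mu/8 .\qquad∎
$$

### B.9 Proof of Proposition 4.2

Let $\chi=a_1-a_2$ and $z=r_er_\mu/2$. Take $\widehat e=1/4$ and $\widehat m=z(a_1+a_2-1)$. Define two families, indexed by $\pm$, each with types $\xi\in\{-1,1\}$:

$$
e_\xi=\tfrac14(1+r_e\xi\chi),\qquad m_\xi^\pm=\widehat m\pm\big(\tfrac12r_\mu\xi\chi-z\chi^2\big).
$$

Then $\delta\le r_e$, $\eta\le r_\mu$ and $|m_\xi^\pm|\le\mathcal T_0$. Assumption (A4) is automatic for $n=2$, with the unit label regarded as a covariate.

The term linear in $\chi$ cancels in $\overline\mu$. So $\overline\mu-\mathcal T$ equals $-z$, $\mp z$ and $z$ when zero, one and two units are treated. Thus (A5) holds.

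In both families, the average of $(e_\xi,e_\xi m_\xi^\pm)$ over $\xi$ is $(\widehat e,\widehat e\,\widehat m)$. By Lemma B.3 with $L=4N^2$, the two mixtures are within $1/2$ of each other in total variation.

The curves do not depend on $\xi$ or $x$:

$$
g^+(\alpha)=z(2\alpha^2-1),\qquad g^-(\alpha)=z\{1-2(1-\alpha)^2\}.
$$

On $[0.4,0.6]$, we have $g^+\le-z/4$ and $g^-\ge z/4$. As in (12), the two excess risks of any policy sum to at least $z/20$. Inequality (11) gives the lower bound $z/80=r_er_\mu/160$. ∎

## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42.

Bonvini, M., Kennedy, E. H., Dukes, O., and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

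Bourgain, J., Kahn, J., Kalai, G., Katznelson, Y., and Linial, N. (1992). The influence of variables in product spaces. *Israel Journal of Mathematics*, 77.

Chen, G., Li, X., and Yu, M. (2022). Policy learning for optimal individualized dose intervals. arXiv:2202.12234.

Dal Torrione, E., Park, C., and Forastiere, L. (2026). Constrained stochastic policy targeting under heterogeneous partial interference. arXiv:2611.18444.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81.

Eberts, M. and Steinwart, I. (2013). Optimal regression rates for SVMs using Gaussian kernels. *Electronic Journal of Statistics*, 7.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics*, 51.

Friedgut, E. and Kalai, G. (1996). Every monotone graph property has a sharp threshold. *Proceedings of the American Mathematical Society*, 124.

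Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv preprint.

Jin, J. and Syrgkanis, V. (2025). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *Conference on Learning Theory*. arXiv:2402.14264.

Kahn, J., Kalai, G., and Linial, N. (1988). The influence of variables on Boolean functions. *Symposium on Foundations of Computer Science*.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35.

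Manski, C. F. (1997). Monotone treatment response. *Econometrica*, 65.

Margulis, G. A. (1974). Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii*, 10.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*.

Park, C., Chen, G., Yu, M., and Kang, H. (2024). Minimum resource threshold policy under partial interference. *Journal of the American Statistical Association*, 119. arXiv:2111.09932.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 56.
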